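\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Au}{{\bf (A.1)}}
\newcommand{\Ad}{{\bf (A.2)}}
\newcommand{\At}{{\bf (A.3)}}
\newcommand{\Aq}{{\bf (A.4)}}
\newcommand{\maxE}{\|\varepsilon\|_{n,\infty}}
\newcommand{\invH}{H^{\leftarrow}}
\newcommand{\tod}{\stackrel{d}{\to}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\proof}{\noindent{\bf Proof: }}

\newtheorem{Theo}{Theorem}
\newtheorem{Coro}{Corollary}
\newtheorem{Lem}{Lemma}

\begin{document}

\title{A short proof of asymptotic normality for weighted estimators
of the Weibull tail-coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Gardes and Girard proved that a family of estimators of the Weibull
tail-coefficient, built from linear combinations of the logarithms of upper
order statistics, is asymptotically normal. We give a short proof of their
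theorem. A summation by parts turns the estimator into a ratio of two sums
with the same weights, which can be compared term by term. The limit then
follows from R\'enyi's representation and Lyapunov's theorem. The argument
does not need the score function to be differentiable, and it relaxes two of
the three rate conditions.\\

\noindent{\bf Keywords}: Weibull tail-coefficient, log-spacings,
R\'enyi representation, asymptotic normality.
\end{abstract}

\section{Introduction}
\label{intro}

A distribution function $F$ is of Weibull tail type, with coefficient
$\theta>0$, when $-\log(1-F)$ is regularly varying at infinity with index
$1/\theta$. The Gaussian, gamma, logistic and Weibull laws are the standard
examples. Estimators of $\theta$ have been built from records~\cite{Berred}
and, more often, from the $k_n$ largest observations~\cite{BTV,BRO,Girard},
where $(k_n)$ is intermediate: $k_n\to\infty$ and $k_n/n\to0$.
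Let $X_{1,n}\leq\dots\leq X_{n,n}$ be the order statistics of $n$ independent
observations from $F$. Gardes and Girard~\cite{GG} introduced the family
\begin{equation}
\label{deftheta}
\hat\theta_n(\alpha)=
\frac{\sum_{i=1}^{k_n-1}\alpha_{i,n}\,(\log X_{n-i+1,n}-\log X_{n-k_n+1,n})}
{\sum_{i=1}^{k_n-1}\alpha_{i,n}\,(\log\log(n/i)-\log\log(n/k_n))},
\end{equation}
where $\alpha_{i,n}=W(i/k_n)+\varepsilon_{i,n}$ for a score function $W$ and
deterministic perturbations $\varepsilon_{i,n}$. Other weighted families are
studied in~\cite{GBW,MS}.

The main result of~\cite{GG} is the asymptotic normality
of~(\ref{deftheta}). Its proof, the only one we know of for the whole family,
expands the numerator and the denominator separately, each with a relative
error $o(k_n^{-1/2})$. The numerator is handled with Mason's central limit
theorem for L-statistics~\cite{Mason}, a central limit theorem for an
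intermediate order statistic, and the regular variation of the bias function.
The denominator requires Stirling's formula and a rate of convergence for a
singular Riemann sum, obtained from a bound on $W'$.

The proof given here needs none of these. After a summation by parts, the
numerator is a weighted sum of rescaled log-spacings, which are close to
independent exponential variables. The denominator is a sum, {\it with the
same weights}, of numbers close to~$1$. We subtract term by term before
passing to the limit. The weights then only have to converge, at no particular
rate, and dominated convergence is enough.

Several ingredients come from earlier work. The reduction of an L-statistic
to a sum of independent variables through R\'enyi's
representation~\cite{Renyi} is the method of Chernoff, Gastwirth and
Johns~\cite{CGJ}. For Pareto type tails, exponential approximations of
log-spacings are developed in~\cite{BDGM,BDGS,FH}, and weights of the form
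$t^{-1}\int_0^tW$ appear in~\cite{BDGS}. The closest work is that of Diebolt,
Gardes, Girard and Guillou~\cite{DGGG}, from which we take the rescaling of the
log-spacings and their treatment by the mean value theorem. In the notation of
Section~\ref{main}, their approximation is stated for $\rho<0$ and
$t|b(t)|\to\infty$. It thus leaves out cases covered by~\cite{GG}, such as the
Weibull and logistic laws. Lemma~\ref{lemspacings} below replaces their uniform
error bound by a bound in mean, which needs neither restriction.

Section~\ref{main} contains the theorem, Section~\ref{two} specializes it to
the two estimators considered in~\cite{GG}, and Section~\ref{proofs} is
devoted to the proofs.

\section{Asymptotic normality}
\label{main}

Put $H=-\log(1-F)$ and $\invH(t)=\inf\{x:\ H(x)\geq t\}$. The two assumptions
on $F$ are those of~\cite{GG}:
\begin{description}
\item[(A.1)] $\invH(t)=t^\theta\ell(t)$, where $\theta>0$ and $\ell$ is slowly
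varying.
\item[(A.2)] There are $\rho\leq0$ and a function $b$ tending to $0$ at
infinity such that, as $t\to\infty$,
$$
\log\frac{\ell(xt)}{\ell(t)}=b(t)K_\rho(x)(1+o(1)),
\qquad K_\rho(x)=\int_1^xu^{\rho-1}du,
$$
locally uniformly in $x>1$.
\end{description}
Local uniformity means that the $o(1)$ is uniform on each interval $(1,A]$;
we only use $A=2$. The condition is spelled out in this form in~\cite{DGGG},
and it is used in this form in Lemma~1 of~\cite{GG}, where $x$ tends to~$1$.
An example at the end of Section~\ref{proofs} shows that the theorem
of~\cite{GG} would be false with uniformity on compact subsets of $(1,\infty)$
only. On the score function we assume:
\begin{description}
\item[(A.3)] $W$ is continuous on $(0,1)$.
\item[(A.4)] $|W(x)|\leq Mx^{-q}$ on $(0,1)$, for some $M>0$ and
$0\leq q<1/2$.
\end{description}
Let $\maxE=\max_{1\leq i<k_n}|\varepsilon_{i,n}|$ and
\begin{align*}
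\mu(W)&=\int_0^1W(x)\log(1/x)\,dx,\\
\sigma^2(W)&=\int_0^1\!\!\int_0^1W(x)W(y)\frac{\min(x,y)-xy}{xy}\,dx\,dy.
\end{align*}
As is implicit in~\cite{GG}, we suppose that $\mu(W)\neq0$, so that the
variance below is defined.

\begin{Theo}
\label{normality}
Assume \Au--\Aq, and let $(k_n)$ be an intermediate sequence with
\begin{equation}
\label{condkn}
k_n^{1/2}b(\log n)\to\lambda\in\mathbb{R}
\quad\mbox{and}\quad
\max\{\log k_n/\log n,\ \maxE\}\to0.
\end{equation}
Then
$$
k_n^{1/2}(\hat\theta_n(\alpha)-\theta)\tod
{\mathcal N}\left(\lambda,\theta^2\sigma^2(W)/\mu^2(W)\right).
$$
\end{Theo}

This contains Theorem~1 of~\cite{GG}. That theorem has the same conclusion,
but it also requires $W$ to be continuously differentiable, with
$|W'(x)|\leq Mx^{-p-q}$ for some $p<1$, and it replaces the second part
of~(\ref{condkn}) by the stronger condition
\begin{equation}
\label{condGG}
k_n^{1/2}\max\{1/\log n,\ \maxE\}\to0.
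\end{equation}
Indeed, (\ref{condGG}) gives $\maxE\to0$ and $\log k_n\leq2\log\log n$ for
large $n$. When $b(t)$ is of order $1/t$, as for the logistic law,
(\ref{condGG}) forces $\lambda=0$, whereas (\ref{condkn}) does not.

\section{Application to two estimators}
\label{two}

The constants are most easily computed from the running mean
$w(t)=t^{-1}\int_0^tW(x)\,dx$. We check in Lemma~\ref{lemweights} that
$\mu(W)=\int_0^1w$ and $\sigma^2(W)=\int_0^1w^2$.

\subsection{Hill type estimator}

The choice $\alpha_{i,n}=1$ gives the estimator $\hat\theta_n^H$
of~\cite{BTV,Girard}. Here $W=w=1$, and Theorem~\ref{normality} reads as
follows.

\begin{Coro}
Assume \Au~and \Ad. If $k_n\to\infty$, $k_n^{1/2}b(\log n)\to\lambda$ and
$\log k_n/\log n\to0$, then
$k_n^{1/2}(\hat\theta_n^H-\theta)\tod{\mathcal N}(\lambda,\theta^2)$.
\end{Coro}

For constant weights, it is already known that~(\ref{condGG}) can be dropped;
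see for instance~\cite{HCG}, Corollary~1.

\subsection{Zipf estimator}

The Zipf estimator $\hat\theta_n^Z$ of~\cite{GG} is the slope of the least
squares line through the points $(\log\log(n/i),\log X_{n-i+1,n})$,
$1\leq i<k_n$.

\begin{Coro}
\label{corzipf}
Assume \Au~and \Ad. If $k_n\to\infty$, $k_n^{1/2}b(\log n)\to\lambda$ and
$\log^2k_n/\log n\to0$, then
$k_n^{1/2}(\hat\theta_n^Z-\theta)\tod{\mathcal N}(\lambda,2\theta^2)$.
\end{Coro}

Corollary~2 of~\cite{GG} is the case where $\lambda=0$ and
$k_n^{1/2}\log^2k_n/\log n\to0$.

\section{Proofs}
\label{proofs}

In the three lemmas, the assumptions of Theorem~\ref{normality} are in force
and $n$ is large. Unmarked sums run over $j=1,\dots,k-1$, and we write
$$
k=k_n,\qquad \alpha_i=\alpha_{i,n},\qquad y_j=\log(n/j),\qquad
\theta_n=\theta+\lambda k^{-1/2}.
$$
We use two classical facts about independent standard exponential variables
$Z_1,Z_2,\dots$
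\begin{itemize}
\item {\it R\'enyi's representation}~\cite{Renyi}. The variables
$Y_j=\sum_{i=j}^nZ_i/i$, $1\leq j\leq n$, are jointly distributed as a standard
exponential sample of size $n$ arranged in decreasing order.
\item {\it Lyapunov's theorem} (\cite{Bill}, Theorem~27.3). If real numbers
$a_{j,n}$ satisfy $\sum a_{j,n}^2\to s^2>0$ and $\max_j|a_{j,n}|\to0$, so that
$\sum|a_{j,n}|^3\to0$, then $\sum a_{j,n}(Z_j-1)\tod{\mathcal N}(0,s^2)$.
\end{itemize}
By the quantile transform, we may take $X_{n-j+1,n}=\invH(Y_j)$.
For $1\leq j<k$, set
$$
U_j=jy_j\log\frac{\invH(Y_j)}{\invH(Y_{j+1})},\qquad
u_j=jy_j\log\frac{y_j}{y_{j+1}},\qquad
c_j=\frac{y_k}{jy_j}\sum_{i=1}^j\alpha_i.
$$
Applying the identity
$\sum\alpha_j(v_j-v_k)=\sum(\alpha_1+\dots+\alpha_j)(v_j-v_{j+1})$ to the
numerator and to the denominator of~(\ref{deftheta}), we get
\begin{equation}
\label{ratio}
\hat\theta_n(\alpha)=\frac{\sum c_jU_j}{\sum c_ju_j}.
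\end{equation}
The first lemma is the only place where \Au~and \Ad~are used. It concerns the
interval $I_n=[\,y_k-\sqrt{\log n},\ y_1+\sqrt{\log n}\,]$, which contains
$y_1=\log n$ and whose endpoints are both equivalent to $\log n$
by~(\ref{condkn}).

\begin{Lem}
\label{lemslope}
Uniformly for $s<t$ in $I_n$,
$$
\Theta(s,t):=\frac{\log\invH(t)-\log\invH(s)}{\log t-\log s}
=\theta_n+o(k^{-1/2}).
$$
\end{Lem}
\proof
All estimates are uniform for $s<t$ in $I_n$. Since $t/s\to1$ and
$K_\rho(x)\sim\log x$ as $x\downarrow1$, \Au~and \Ad~give
$\Theta(s,t)=\theta+b(s)(1+o(1))$. Next, apply \Ad~to each term of
$$
\log\frac{\ell(2s)}{\ell(s)}-\log\frac{\ell(t)}{\ell(s)}
=\log\frac{\ell(2s)}{\ell(t)}.
$$
This yields $b(s)(K_\rho(2)+o(1))=b(t)(K_\rho(2)+o(1))$, with $K_\rho(2)>0$.
Taking one of the two points equal to $\log n$, we see that
$b=b(\log n)(1+o(1))=(\lambda+o(1))k^{-1/2}$ on $I_n$.
\CQFD

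\noindent We now compare $U_j$ with $\theta_nZ_j$, and $u_j$ with $1$.

\begin{Lem}
\label{lemspacings}
There are constants $\delta_n\to0$ and random variables $R_j\geq0$ with
$\E R_j\leq6j^{-1/2}$ such that, with probability tending to one,
$$
|U_j-\theta_nZ_j|\leq\delta_nR_j\quad\mbox{for all }j<k.
$$
Moreover, $|u_j-1|\leq1/j$ for all $j<k$.
\end{Lem}
\proof
Comparing sums with integrals gives $0\leq\E Y_j-y_j\leq1/j$ and
$\mathrm{Var}\,Y_j=\sum_{i=j}^ni^{-2}\leq2/j$, so that
\begin{equation}
\label{moment}
\E(Y_j-y_j)^2\leq3/j.
\end{equation}
By Chebyshev's inequality, $[Y_k,Y_1]\subset I_n$ with probability at least
$1-6/\log n$. On this event, the $k$ largest observations are positive.
Put $\Theta_j=\Theta(Y_{j+1},Y_j)$. Since $Y_j-Y_{j+1}=Z_j/j$, the mean value
theorem for the logarithm gives $U_j=\Theta_jZ_jy_j/\xi_j$ for some
$\xi_j\in(Y_{j+1},Y_j)$. Hence
$$
U_j-\theta_nZ_j=Z_j\left\{(\Theta_j-\theta_n)
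+\frac{\Theta_j}{\xi_j}\,(y_j-\xi_j)\right\}.
$$
By Lemma~\ref{lemslope}, and because $\xi_j\in I_n$, both
$k^{1/2}|\Theta_j-\theta_n|$ and $|\Theta_j|/\xi_j$ are bounded by a non-random
$\delta_n\to0$ that does not depend on $j$. The first bound therefore holds with
$$
R_j=Z_j\left(k^{-1/2}+|Y_j-y_j|+Z_j/j\right).
$$
From $\E Z_j^2=2$, (\ref{moment}) and the Cauchy--Schwarz inequality,
$\E R_j\leq k^{-1/2}+(6/j)^{1/2}+2/j\leq6j^{-1/2}$.

Finally, $x\log(n/x)$ increases on $(0,n/e]$, so it lies between $jy_j$ and
$(j+1)y_j$ for $x\in[j,j+1]$. Thus
$u_j=jy_j\int_j^{j+1}\{x\log(n/x)\}^{-1}dx$ lies between $j/(j+1)$ and~$1$.
\CQFD

\noindent The last lemma describes the weights.

\begin{Lem}
\label{lemweights}
With $C=2(M+1)$, we have $|c_j|\leq C(k/j)^q$ for all $j<k$, and
$$
\frac1k\sum c_j\to\int_0^1w=\mu(W),\qquad
\frac1k\sum c_j^2\to\int_0^1w^2=\sigma^2(W).
$$
\end{Lem}
\proof
The bound follows from $|\alpha_i|\leq(M+1)(k/i)^q$,
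$\sum_{i=1}^ji^{-q}\leq2j^{1-q}$ and $y_k\leq y_j$. Set $\alpha_k=c_k=0$.
The step functions $t\mapsto\alpha_{\lceil kt\rceil}$ and
$t\mapsto c_{\lceil kt\rceil}$ are then dominated on $(0,1)$ by the square
integrable function $Ct^{-q}$. The first one tends to $W$ pointwise, by \At~and
$\maxE\to0$. For fixed $t\in(0,1)$ and $j=\lceil kt\rceil$, we have
$y_k/y_j\to1$, and dominated convergence gives
$$
c_j=\frac{y_k}{y_j}\,\frac kj\int_0^{j/k}\alpha_{\lceil kx\rceil}\,dx\to w(t).
$$
The two averages are the integrals over $(0,1)$ of $c_{\lceil kt\rceil}$ and
of its square, so both limits follow by dominated convergence again. Fubini's
theorem identifies them with $\mu(W)$ and $\sigma^2(W)$, since
$\int_x^1t^{-1}dt=\log(1/x)$ and
$\int_{\max(x,y)}^1t^{-2}dt=(\min(x,y)-xy)/(xy)$.
\CQFD

\paragraph{Proof of Theorem~\ref{normality}.}
Let $D_n=k^{-1}\sum c_ju_j$. By~(\ref{ratio}),
$D_n\,k^{1/2}(\hat\theta_n(\alpha)-\theta_n)$ equals
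$$
\frac{\theta_n}{\sqrt k}\sum c_j(Z_j-1)
+\frac1{\sqrt k}\sum c_j(U_j-\theta_nZ_j)
+\frac{\theta_n}{\sqrt k}\sum c_j(1-u_j).
$$
By Lemma~\ref{lemweights}, $k^{-1/2}\max_j|c_j|\leq Ck^{q-1/2}\to0$ and
$k^{-1}\sum c_j^2\to\sigma^2(W)\geq\mu^2(W)>0$. Lyapunov's theorem shows that
the first term converges in distribution to
${\mathcal N}(0,\theta^2\sigma^2(W))$.

By Lemma~\ref{lemspacings}, with probability tending to one the second term is
bounded in absolute value by $\delta_nk^{-1/2}\sum|c_j|R_j$. The expectation
of this bound is at most
$$
\frac{6C\delta_n}{k}\sum(j/k)^{-q-1/2}
\leq6C\delta_n\int_0^1t^{-q-1/2}dt\to0,
$$
so the second term tends to $0$ in probability.

The third term tends to $0$, because
$k^{-1/2}\sum|c_j||1-u_j|\leq Ck^{q-1/2}(1+\log k)$. The same bound gives
$D_n=k^{-1}\sum c_j+o(1)\to\mu(W)\neq0$. Since
$k^{1/2}(\theta_n-\theta)=\lambda$, Slutsky's lemma completes the proof.
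\CQFD

\paragraph{Proof of Corollary~\ref{corzipf}.}
Let $d_i=y_k\log(y_i/y_k)$, and let $\bar d$ be the mean of
$d_1,\dots,d_{k-1}$. The weights $\alpha_i=d_i-\bar d$ sum to zero and are
proportional to the centered abscissas of the regression, so
$\hat\theta_n^Z=\hat\theta_n(\alpha)$. Since $y_i=y_k+\log(k/i)$ and
$|\log(1+x)-x|\leq x^2/2$ for $x\geq0$,
$$
\max_{i<k}|d_i-\log(k/i)|\leq\frac{\log^2k}{2y_k}\to0.
$$
It follows that $\bar d\to\int_0^1\log(1/x)\,dx=1$, and that $\maxE\to0$ for the
score function $W(x)=\log(1/x)-1$. This function satisfies \At~and \Aq, and
$w(t)=\log(1/t)$. Theorem~\ref{normality} applies with $\mu(W)=1$ and
$\sigma^2(W)=2$.
\CQFD

\paragraph{On the uniformity in (A.2).}
The following example is not used in the proofs above. Let
$m(t)=\lceil\sqrt t\,\rceil^2$ and $\invH(t)=m(t)\log m(t)$. This function is
nondecreasing and left-continuous, so it defines a distribution. Here
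$\theta=1$ and $\log\ell(t)=\log\log t+O(t^{-1/2})$. The relation in \Ad~thus
holds uniformly on compact subsets of $(1,\infty)$, with $\rho=0$ and
$b(t)=1/\log t$. Take $\alpha_i=1$ and $k=\lceil\log\log n\rceil$, so that
(\ref{condkn}) and (\ref{condGG}) hold with $\lambda=0$. Along
$n=\lceil\exp(r^2+r)\rceil$, $r\in\mathbb{N}$, the bound~(\ref{moment}) shows
that $Y_1$ and $Y_k$ both lie in $(r^2,(r+1)^2]$ with probability tending to
one. Since $\invH$ is constant on this interval, $\hat\theta_n(\alpha)=0$ on
that event, and the estimator is not even consistent.

\begin{thebibliography}{99}

\bibitem{BDGM} Beirlant, J., Dierckx, G., Goegebeur, Y., Matthys, G., (1999),
Tail index estimation and an exponential regression model,
{\em Extremes}, {\bf 2}, 177--200.

\bibitem{BDGS} Beirlant, J., Dierckx, G., Guillou, A., St\u{a}ric\u{a}, C., (2002),
On exponential representations of log-spacings of extreme order statistics,
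{\em Extremes}, {\bf 5}, 157--180.

\bibitem{BTV} Beirlant, J., Teugels, J., Vynckier, P., (1996),
{\em Practical analysis of extreme values}, Leuven University Press.

\bibitem{Berred} Berred, M., (1991),
Record values and the estimation of the Weibull tail-coefficient,
{\em Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, {\bf 312},
943--946.

\bibitem{Bill} Billingsley, P., (1995),
{\em Probability and measure}, 3rd ed., Wiley.

\bibitem{BRO} Broniatowski, M., (1993),
On the estimation of the Weibull tail coefficient,
{\em Journal of Statistical Planning and Inference}, {\bf 35}, 349--366.

\bibitem{CGJ} Chernoff, H., Gastwirth, J.L., Johns, M.V., (1967),
Asymptotic distribution of linear combinations of functions of order
statistics with applications to estimation,
{\em The Annals of Mathematical Statistics}, {\bf 38}, 52--72.

\bibitem{DGGG} Diebolt, J., Gardes, L., Girard, S., Guillou, A., (2008),
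Bias-reduced estimators of the Weibull tail-coefficient,
{\em Test}, {\bf 17}, 311--331. arXiv:1103.6172.

\bibitem{FH} Feuerverger, A., Hall, P., (1999),
Estimating a tail exponent by modelling departure from a Pareto distribution,
{\em The Annals of Statistics}, {\bf 27}, 760--781.

\bibitem{GG} Gardes, L., Girard, S., (2008),
Estimation of the Weibull tail-coefficient with linear combination of upper
order statistics,
{\em Journal of Statistical Planning and Inference}, {\bf 138}, 1416--1427.
arXiv:1103.5894.

\bibitem{Girard} Girard, S., (2004),
A Hill type estimator of the Weibull tail-coefficient,
{\em Communications in Statistics -- Theory and Methods}, {\bf 33}, 205--234.

\bibitem{GBW} Goegebeur, Y., Beirlant, J., de Wet, T., (2010),
Generalized kernel estimators for the Weibull-tail coefficient,
{\em Communications in Statistics -- Theory and Methods}, {\bf 39}, 3695--3716.

\bibitem{HCG} Henriques-Rodrigues, L., Caeiro, F., Gomes, M.I., (2023),
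Improvements in the estimation of the Weibull tail coefficient -- a
comparative study, arXiv:2310.01072.

\bibitem{Mason} Mason, D.M., (1981),
Asymptotic normality of linear combinations of order statistics with a smooth
score function, {\em The Annals of Statistics}, {\bf 9}, 899--908.

\bibitem{MS} Mercadier, C., Soulier, P., (2012),
Optimal rates of convergence in the Weibull model based on kernel-type
estimators, {\em Statistics and Probability Letters}, {\bf 82}, 548--556.

\bibitem{Renyi} R\'enyi, A., (1953),
On the theory of order statistics,
{\em Acta Mathematica Academiae Scientiarum Hungaricae}, {\bf 4}, 191--231.

\end{thebibliography}
\end{document}
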